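# Identical Markets, Different Prices: Rankings and Period Doubling in Spatial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Global Dynamic Pricing (GDP) problem of Tong et al., a platform posts one unit price per grid cell and then matches workers to the requesters who accept. We ask what the optimal price map looks like when all cells are alike. We assume one time period, unrestricted prices, and known smooth demand curves under which no positive price is accepted with certainty.

We first show that a positive price vector is optimal for some such demand exactly when every minimal unservable set of tasks has its lowest fare in a single cell. As a consequence, no periodic price map is optimal in an infinite periodic city where these sets link some task to infinitely many others. We then solve a ring of $2^K\ge4$ identical cells with one shared worker on each border, many tasks per cell, ample but not complete local supply, and a unique nondegenerate reserve price. The optimum is unique up to rotation, and a cell is cheaper the more often its index is divisible by 2. We also determine the price gaps and the loss from each shorter period, both of which decay exponentially with the period.

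## 1 INTRODUCTION

Taxi-calling and delivery platforms divide a city into cells and set a price in each. Tong et al. [1] formalized this as the GDP problem. Its distinguishing feature is *dependent supply*: a worker can reach several cells but can serve only one task.

Price differences between cells are usually attributed to differences in demand and supply. Accordingly, [1] proposes one base price when supply is sufficient, and adjusts it where the local balance differs. This suggests a test of the model. Remove all differences between the cells, and keep only the dependence. Three questions arise.

**Equal Prices.** The platform serves higher fares first, so a price also sets the priority of its cell. *Which cells can have the same price at an optimum?*

**Repeating Patterns.** If one price is not optimal, a checkerboard or a larger repeating pattern might be. *Does a periodic city have a periodic optimal price map?*

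**The Optimal Pattern.** The objective is not concave, and chains of shared workers couple cells at every distance. *Can the optimum be identified in a city of arbitrary size?*

**Example 1.** Three cells lie in a row. Each has one task of length 1, with a valuation uniform on $[0,1]$. One worker stands on each of the two inner borders. Any two tasks can be served together, but all three cannot. The expected revenue is
$$\sum_i p_i(1-p_i)-(1-p_1)(1-p_2)(1-p_3)\min_i p_i .$$
The best common price earns about $0.6926$. The optimum charges $1/2$ in one cell and $5/9$ in the other two, and earns $25/36\approx0.6944$. Two cells share a price, but the lowest price is not shared.

**Contributions and Roadmap.** Sec. 2 states the model and the smoothness assumption used throughout.

- We characterize the price vectors that can be optimal (Theorem 2). In a square-grid city of identical cells with one worker per border, where each cell has enough tasks to occupy all workers in reach, every $k\times k$ block with $k\ge2$ must carry at least $k+1$ different prices (Corollary 3).
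- We prove that no periodic price map is optimal in a periodic city with globally dependent supply (Theorem 4).
- We determine the order of the optimal prices on a ring of $2^K$ large cells with ample but not complete local supply and a unique nondegenerate reserve price (Theorem 6). The odd cells are the most expensive. Among the others, every second cell is again more expensive, and so on at every scale. The required cell size does not depend on the length of the ring, so the pattern extends to an infinite road (Corollary 9).

These results describe exact optima, and the revenue gains in Theorem 6 are small. Secs. 3 and 4 present the results, Sec. 5 reviews earlier work, and Sec. 6 concludes.

## 2 PROBLEM STATEMENT

This section recalls GDP and defines the cities we study. All proofs are deferred to the appendix.

### 2.1 Preliminaries

There are $G$ cells, a finite set $R$ of tasks, and a set of workers. Task $r$ lies in cell $g(r)$ and has length $d_r>0$. Each worker reaches certain tasks. Every cell contains a task, and every task is reached by some worker. Under unit prices $p\in[0,\infty)^G$, the *fare* of $r$ is $d_rp_{g(r)}$.

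**Definition 1 (Circuit).** A set of tasks is *servable* if its members can be matched to distinct workers who reach them. A *circuit* is a minimal set that is not servable.

The servable sets are the independent sets of a transversal matroid [2].

**Definition 2 (Smooth Demand).** Each requester in cell $g$ accepts independently with probability $S_g(p_g)$, where $S_g$ is continuous and non-increasing. The curve $S_g$ is *smooth* if, for some $\bar p_g\in(0,\infty]$:

- $S_g$ is continuously differentiable on $(0,\bar p_g)$, and $0<S_g<1$ there;
- $S_g(t)=0$ for $t\ge\bar p_g$, and $tS_g(t)\to0$ as $t\to\infty$.

Prices in $(0,\bar p_g)$ are called *live*. The curve has a *monotone hazard rate* (MHR) if $-S_g'/S_g$ is non-decreasing on the live prices.

Exponential valuations and valuations uniform on $[0,1]$ are examples. All demand curves below are smooth and known to the platform.

### 2.2 Problem Definition

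**Definition 3 (GDP [1]).** Let $U(A,p)$ be the largest total fare of a servable subset of $A$. GDP asks for prices that maximize $\mathrm{Rev}(p)=\mathbb E[U(A,p)]$, where $A$ is the random set of accepting tasks.

We will often use the following bound. Deleting the tasks of cell $g$ lowers the expected revenue by at most
$$p_gS_g(p_g)\sum_{r:\,g(r)=g}d_r. \tag{1}$$

**Definition 4 (Uniform City).** The *uniform city* on a graph $\Gamma$ has one cell per vertex. Each cell has $m\ge1$ tasks of length 1, the same demand curve $S$, and $c$ *private* workers who reach only its tasks. Each edge carries one *shared* worker who reaches the tasks of both endpoints.

For subgraphs of the square lattice, this fits the geometry of [1]. Put tasks and private workers at the centers of unit cells, put shared workers at the midpoints of borders, and give every worker radius $0.6$.

**Definition 5 (Periodic City).** Consider cells indexed by $\mathbb Z^D$, with $D\in\{1,2\}$. Each cell has finitely many tasks, and tasks with a common worker lie within a bounded distance. The city, or a price map on it, is *periodic* if it is invariant under a sublattice of finite index. Supply is *globally dependent* if some task shares a circuit with each of infinitely many tasks.

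For a finite set $Q$ of cells, $\mathrm{Rev}_Q$ denotes the expected revenue when only the tasks in $Q$ are kept. The *revenue per cell* $\gamma(p)$ is the lower limit of $\mathrm{Rev}_Q(p)/|Q|$ over growing boxes $Q$ centered at the origin.

## 3 TIES BETWEEN CELLS

### 3.1 Basic Idea

Suppose that the accepting tasks form a circuit. The platform then drops one task of lowest fare. If two cells tie for that fare, the revenue has a convex kink in the price of either cell. Separating the two prices gains a first-order amount from the kink, while the curvature of smooth demand costs less than first order. So one of the two directions improves the revenue.

A circuit can span any distance, so this argument also separates the prices of distant cells.

### 3.2 Characterization

**Definition 6 (Separated Prices).** A price vector is *separated* if, in every circuit, all tasks of lowest fare lie in one cell.

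For a set $C$ of tasks, let $Z(C)\supseteq C$ be the set of tasks that share a worker with a member of $C$.

**Lemma 1.** *(a) Suppose $p_g$ is not live, and let $C=\{r\}$ for a task $r$ of cell $g$. Replacing $p_g$ by any fixed live price raises $\mathrm{Rev}$ by at least some $\eta>0$.*

*(b) Suppose all prices are live, and a circuit $C$ attains its lowest fare both in cell $g$ and in another cell. Then there are $t,\eta>0$ such that $p_g+t$ and $p_g-t$ are live, and replacing $p_g$ by one of them raises $\mathrm{Rev}$ by at least $\eta$.*

*The constants can be chosen using only the cells that meet $Z(C)$, together with their tasks, workers, demand curves and prices.*

The lemma yields a necessary condition for optimality. No further condition holds for all demand curves.

**Theorem 2.** *Fix the cells, tasks and workers.*

*(i) For any smooth demand curves, an optimal price vector exists. Every optimal vector is live and separated.*

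*(ii) Every separated vector of positive prices is the unique optimum for some choice of smooth MHR demand curves, one per cell.*

### 3.3 Consequences

A *vertex ranking* of a graph is a labeling in which every connected set of vertices has a unique smallest label. The least number of labels in a ranking is the *treedepth*. It equals $\lceil\log_2(n+1)\rceil$ for a path on $n$ vertices. It is at least the treewidth plus one, and hence at least $k+1$ for the $k\times k$ grid with $k\ge2$ [3].

**Corollary 3.** *Consider the uniform city on a finite graph $\Gamma$ whose degrees are at most $m-c$. Every optimal price vector is a vertex ranking of $\Gamma$. In particular, any path of $n$ cells carries at least $\lceil\log_2(n+1)\rceil$ different prices, and any $k\times k$ grid block with $k\ge2$ carries at least $k+1$.*

Since the gain in Lemma 1 is controlled locally, it can be collected throughout an infinite city.

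**Theorem 4.** *In a periodic city with smooth demand and globally dependent supply, for every periodic price map $p$ there is a periodic price map $p'$ with $\gamma(p')>\gamma(p)$.*

**Remarks.** Theorem 4 allows unequal trip lengths, radii and demand curves within a period. It applies to the uniform city on $\mathbb Z$ when $m\ge c+2$, and on $\mathbb Z^2$ when $m\ge c+4$ (see Appendix A.3).

## 4 PERIOD DOUBLING ON A ROAD

We now study the uniform city on the cycle $\mathbb Z_N$, where $N\ge4$ is divisible by $2^K$ and $K\ge1$. Put $\psi(t)=tS(t)$. We make two assumptions.

- **(A1) Nondegenerate reserve price.** The function $\psi$ has a unique maximizer $p_*$. The curve $S$ is twice continuously differentiable near $p_*$, and $\psi''(p_*)<0$.
- **(A2) Ample but not complete supply.** For a fixed $\rho\in(S(p_*),1)$, we have $\rho m\le c\le m-2$.

Assumption (A1) holds for every smooth MHR curve that is twice continuously differentiable on its live prices. Under (A2), the private workers suffice with high probability at price $p_*$. This is the setting for which [1] proposes base pricing.

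Asymptotic notation in this section refers to $m\to\infty$ with $S$ and $\rho$ fixed. **All estimates are uniform in $c$, $N$, $K$ and the scale $k$.**

### 4.1 Basic Idea

The likeliest conflict over a worker is between adjacent cells. It splits the ring into alternating expensive and cheap cells. The cheap cells still compete with each other, through the expensive cells between them. This rarer conflict splits them in turn, and the process repeats.

The difficulty is to show that each split alternates perfectly. An error in the alternation cannot be repaired at one cell, because it shifts the parity of all later cells. Our estimates are also too coarse to be summed around a long ring. We therefore cut two faulty blocks out of the price sequence and insert a correctly priced pair elsewhere. This creates only a bounded number of new junctions.

### 4.2 Details

#### 4.2.1 An Exact Revenue Formula

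For $X\sim\mathrm{Bin}(m,S(t))$, define
$$\alpha(t)=\Pr[X\ge c+2],\qquad \beta(t)=\Pr[X=c+1],\qquad h(t)=t\,\mathbb E\min(X,c+2).$$
An *arc* $I=[a,a+\ell]$ is given by a start $a\in\mathbb Z_N$ and a length $1\le\ell\le N$. Its *weight* is
$$w_I(p)=\alpha(p_a)\,\alpha(p_{a+\ell})\prod_{a<i<a+\ell}\beta(p_i).$$
When $\ell=N$, the two ends coincide and the factor $\alpha(p_a)$ appears only once.

**Lemma 5.** $\displaystyle \mathrm{Rev}(p)=\sum_i h(p_i)-\sum_I w_I(p)\min_{i\in I}p_i.$

A *rule* $\theta$ assigns to each arc $I$ a probability vector $\theta_I$ on its cells. Replacing each minimum by the corresponding average gives a lower bound:
$$\mathrm{Rev}_\theta(p):=\sum_i h(p_i)-\sum_I w_I(p)\langle\theta_I,p\rangle\le\mathrm{Rev}(p).$$
Let $J=[p_*-m^{-1/3},\,p_*+m^{-1/3}]$. Appendix B.2 shows that, for large $m$, all optimal prices lie in the interior of $J$ and every $\mathrm{Rev}_\theta$ is strictly concave on $J^N$.

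#### 4.2.2 One Scale

The *level* $v(i)$ of cell $i$ is the largest $k\le K$ such that $2^k$ divides $i$. A price vector is *$k$-ordered* if $p_i>p_j$ whenever $v(i)<k$ and $v(i)<v(j)$. Every vector is $0$-ordered.

Fix $k\le K$. Let $s=2^k$, and let $\Lambda$ be the set of multiples of $s$. Define the rule $\theta^k$ as follows.

- If $I$ meets $\Lambda$, then $\theta^k_I$ is uniform on $I\cap\Lambda$.
- Otherwise $\theta^k_I$ selects the unique cell of highest level in $I$.

Write $F_k=\mathrm{Rev}_{\theta^k}$, and let $p^k$ be its unique maximizer on $J^N$. Since $F_k$ is invariant under rotation by $s$, the vector $p^k$ has period $s$. For $k<K$, put
$$\kappa=m|\psi''(p_*)|,\qquad W=w_{[0,s]}(p^k),\qquad u=W/\kappa .$$

Given $p$, order the cells of $\Lambda$ by price, breaking ties by a fixed linear order. A cell $i\in\Lambda$ is a *peak* if it lies above both $i-s$ and $i+s$ in this order. It is a *valley* if it lies below both, and a *slope* otherwise. Let $\sigma_i=1$ at peaks, $\sigma_i=-1$ at valleys, and $\sigma_i=0$ at all other cells of the ring.

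### 4.3 Analysis

Let $\beta_*=\beta(p_*)$, which is $e^{-\Theta(m)}$.

**Theorem 6.** *Assume (A1) and (A2). There is $m_0$, depending only on $S$ and $\rho$, such that the following hold for all $m\ge m_0$ and all $N\ge4$ divisible by $2^K$.*

*(i) Every optimal price vector has a $K$-ordered rotation $p$. For this rotation and every $k<K$,*
$$p_i-p_j=(2+o(1))\,\frac{W_k}{\kappa}\qquad\text{whenever } v(i)=k<v(j),$$
*where $W_k=w_{[0,2^k]}(p)=\beta_*^{(1+o(1))(2^k+1)}$.*

*(ii) If $N=2^K$, the optimal price vectors are exactly the $N$ distinct rotations of $p^K$.*

*(iii) For $k<K$, the best vector of period $2^k$ earns $\beta_*^{(2+o(1))(2^k+1)}$ less per cell than the optimum.*

**Example 2.** For $N=16$, the optimal prices are ordered like the marks on a ruler:
$$p_0\;<\;p_8\;<\;p_4,p_{12}\;<\;p_2,p_6,p_{10},p_{14}\;<\;p_1,p_3,\dots,p_{15}.$$

The proof is an induction on $k$ based on two lemmas. Both assume (A1), (A2), $m\ge m_0$ and $k<K$.

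**Lemma 7.** *If $p$ is optimal and $k$-ordered, then $p_i=p^k_i+(\sigma_i+o(1))u$ for every cell $i$.*

**Lemma 8.** *If $p$ is optimal and $k$-ordered, then $\Lambda$ contains no slope.*

Since $m_0$ does not depend on $N$, we can pass to the infinite road. There, $v(i)$ is the exponent of 2 in $i$, and $v(0)=\infty$.

**Corollary 9.** *Assume (A1), (A2) and $m\ge m_0$. In the uniform city on $\mathbb Z$, the revenue per cell is maximized by a map with $p_i>p_j$ whenever $v(i)<v(j)$. This map is a uniform limit of maps of periods $1,2,4,\dots$, but no periodic map is optimal.*

## 5 RELATED WORK

### 5.1 Pricing with Matching

Tong et al. [1] introduce GDP and optimize a surrogate for its objective. Hikima, Akagi and Kim [4] give a $(1-1/e)$-approximation through a convex flow problem, in a model with one price per group of interchangeable requesters. On our ring, such a convex relaxation has a rotation-invariant optimum, so it does not reveal the structure found here.

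With one task per cell, GDP is sequential posted pricing with fixed prices under a matroid constraint. Chawla et al. [5] and Yan [6] give approximation guarantees for that problem.

For a single pool of goods, it is known that identical buyers should receive different prices; see Blumrosen and Holenstein [7] and Dütting, Fischer and Klimm [8]. This is the closest precedent for our results, and Example 1 is an instance of the effect. The paper [8] bounds the loss from one price, and Jin and Li [9] bound the loss from a short price list in large markets. We determine which ties are possible under any supply graph, and how the different prices are arranged in space.

### 5.2 Kinks and Non-periodic Optima

The principle that a maximizer avoids convex kinks is standard in work on envelope theorems; see Clausen and Strub [10]. Lemma 1(b) applies it to circuits, with a gain that does not depend on the size of the city.

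Non-periodic optima of translation-invariant objectives are well studied in statistical mechanics. There are interactions designed to have Thue–Morse [11] or Sturmian [12] ground states. A model derived from an aperiodic tiling has a limit-periodic ground state [13]. Resolving degenerate configurations one order at a time also appears in Fisher and Selke [14]. In our setting the interaction comes from maximum-weight matching, and Theorem 4 requires no tuning of the demand curves. We are not aware of an earlier result of this kind for pricing.

## 6 CONCLUSION

With smooth demand, dependent supply alone forces prices to vary in space. Optimal prices separate every circuit, and this excludes periodic maps whenever supply is globally dependent. On a road of large cells satisfying (A1) and (A2), the optimal pattern arises from repeated period doubling. There, short periods lose exponentially little, which supports base pricing as an approximation. We have not determined the optimal pattern under tight supply or in two dimensions.

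## A PROOFS FOR TIES BETWEEN CELLS

### A.1 Proof of Lemma 1

(a) At a price that is not live, the tasks of $g$ either never accept or pay nothing. Moving to a live price therefore cannot lower the revenue in any outcome. With positive probability, $r$ accepts and no other task of $Z(\{r\})$ with a live price accepts. In that event, $r$ can be added to the old optimal matching after its zero-fare tasks are discarded. Take $\eta$ to be this probability times the new fare of $r$.

(b) Let $r\in C$ be a task of lowest fare in cell $g$, and let $\mathbf 1_g$ be the unit vector of that cell. For small $t>0$, put
$$\Delta(A)=U(A,p+t\mathbf 1_g)+U(A,p-t\mathbf 1_g)-2U(A,p).$$
The function $U(A,\cdot)$ is a maximum of linear functions, so $\Delta(A)\ge0$.

The value $U(C,p)$ is the total fare of $C$ minus its lowest fare. Raising $p_g$ leaves the lowest fare unchanged, because another cell attains it. Lowering $p_g$ by $t$ reduces it by at least $d_rt$. Hence $\Delta(C)\ge d_rt$.

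If $A\cap Z(C)=C$, then $U(A,\cdot)=U(C,\cdot)+U(A\setminus C,\cdot)$, and so $\Delta(A)\ge d_rt$. This event has a probability $\pi>0$ that is determined by the cells meeting $Z(C)$.

It remains to account for the change in acceptance probabilities. Condition on the set $A_0$ of accepting tasks outside $g$. For a set $Y$ of tasks in $g$, let $P_Y(\tau)$ be the probability that exactly $Y$ accepts at price $p_g+\tau$, and let
$$V_Y(\tau)=U(A_0\cup Y,\,p+\tau\mathbf 1_g)-U(A_0,p).$$
The second difference of the conditional revenue is the sum over $Y$ of
$$P_Y(0)\Delta(A_0\cup Y)+\sum_{\pm}\big(P_Y(\pm t)-P_Y(0)\big)\big(V_Y(\pm t)-V_Y(0)\big)+\big(P_Y(t)+P_Y(-t)-2P_Y(0)\big)V_Y(0).$$
Both $V_Y(0)$ and the Lipschitz constant of $V_Y$ are bounded in terms of cell $g$ alone, and $P_Y$ is differentiable. So the last two terms are $o(t)$, uniformly in everything outside $g$. Therefore
$$\mathrm{Rev}(p+t\mathbf 1_g)+\mathrm{Rev}(p-t\mathbf 1_g)-2\,\mathrm{Rev}(p)\ge\pi d_rt-o(t).$$
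For small $t$, one of the two changes gains at least $\eta=\pi d_rt/4$. ∎

### A.2 Proof of Theorem 2

(i) By (1), $\mathrm{Rev}$ extends continuously to the compact set $[0,\infty]^G$, where an infinite price has the same effect as price 0. So a maximum exists. By Lemma 1, every maximizer is live and separated.

(ii) **First-order conditions.** Let $p$ be positive and separated. For each $A\subseteq R$, fix a servable subset $M_A$ of largest total fare at $p$.

A basis of $A$ has maximum weight exactly when each element outside it has lowest weight in its fundamental circuit [2]. At $p$, ties for the lowest fare of a circuit occur only within one cell. Such ties persist when prices change, and strict inequalities persist near $p$. Hence every $M_A$ stays optimal on a small closed ball $\mathcal N$ around $p$.

For acceptance probabilities $q\in[0,1]^G$, let $L_g(q)$ be the expected total length of the tasks of $M_A$ in cell $g$. Put $H(p',q)=\sum_g p'_gL_g(q)$. For $p'\in\mathcal N$, we have $\mathrm{Rev}(p')=H(p',q')$ with $q'_g=S_g(p'_g)$. Moreover,
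$$\frac{\partial H}{\partial q_g}=\sum_{r:\,g(r)=g}\mathbb E\big[U(A\cup\{r\},p')-U(A\setminus\{r\},p')\big].$$
This is positive for $q\in[0,1)^G$, because $A=\emptyset$ then has positive probability.

For $r\in A$, deleting $r$ costs at most its fare if $r\in M_A$, and nothing otherwise. Thus $q_g\,\partial H/\partial q_g\le p'_gL_g$. Define
$$\Phi_g(p',q)=\frac{L_g(q)/q_g}{\partial H/\partial q_g}\ \ge\ \frac1{p'_g}.$$
The numerator is a polynomial, since $L_g$ vanishes when $q_g=0$. So $\Phi_g$ is bounded and Lipschitz on $\mathcal N\times[0,e^{-1/4}]^G$.

Write $\lambda_g=-S'_g/S_g$. An optimum $p'$ in the interior of $\mathcal N$ satisfies
$$\lambda_g(p'_g)=\Phi_g(p',q'). \tag{2}$$
By (i), every optimum $p'$ is itself positive and separated. Applying the same argument around $p'$ shows that every optimum satisfies
$$\lambda_g(p'_g)\ge 1/p'_g. \tag{3}$$

**Construction.** Set $q_g=e^{-1/2}$ and $\phi_g=\Phi_g(p,q)\ge1/p_g$. For small $\delta>0$, define
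$$\lambda_g(t)=\max\{a_g,\ \phi_g+(t-p_g)/\delta\},\qquad S_g(t)=\exp\Big(-\int_0^t\lambda_g\Big).$$
Choose $a_g\in(0,1/(2p_g)]$ so that $\int_0^{p_g}\lambda_g=1/2$. This is possible because the integral tends to $\delta\phi_g^2/2$ as $a_g\to0$, and is at least $1/2$ at $a_g=1/(2p_g)$. These curves are smooth and MHR, and $S_g(p_g)=q_g$.

**Every optimum is near $p$.** Let $p'$ be optimal. Then $\lambda_g(p'_g)\ge1/p_g>a_g$. This follows from (3) if $p'_g\le p_g$, and from monotonicity otherwise. So $p'_g$ lies on the steep piece of $\lambda_g$. In particular, $p'_g\ge p_g-\delta\phi_g$, and $q'_g\le e^{-1/4}$ for small $\delta$.

Delete the tasks of $g$, and then restore them at price $p_g$. For any task $r$ of $g$, the event that only $r$ accepts shows that restoring gains at least $d_rp_ge^{-1/2}(1-e^{-1/4})^{|R|}$. By (1) and optimality, $p'_gS_g(p'_g)$ is therefore at least a positive constant independent of $\delta$. Since $S_g(t)\le e^{-(t-p_g)^2/(2\delta)}$ for $t\ge p_g$, all optima tend to $p$ as $\delta\to0$.

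**Uniqueness.** For small $\delta$, condition (2) applies and reads
$$(p'_g-p_g)/\delta=\Phi_g(p',q')-\Phi_g(p,q).$$
The right side is bounded independently of $\delta$. Hence $\lambda_g=O(1)$ between $p_g$ and $p'_g$, and $|q'_g-q_g|=O(|p'_g-p_g|)$. The Lipschitz bound now gives $\|p'-p\|_\infty/\delta=O(\|p'-p\|_\infty)$. For small $\delta$, this forces $p'=p$. ∎

### A.3 Proof of Corollary 3

Take an induced path of $\Gamma$ with $\ell\ge1$ edges. Choose $c+\deg(g)$ tasks in each end cell $g$, and $c+\deg(g)-1$ tasks in each inner cell $g$. We claim that these tasks form a circuit.

They are reached by $\sum_g(c+\deg(g))-\ell$ workers, which is one fewer than their number. So they are not servable. Now let each cell use its private workers and its edges outside the path. This leaves one task per cell. If a task is deleted from any one cell, every other cell can use its path edge pointing toward that cell. So every proper subset is servable, and the claim follows.

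Suppose that a connected set of cells has two cheapest cells at an optimum. A shortest path between them within the set is induced. Its circuit attains the lowest fare in both end cells, contradicting Theorem 2(i). ∎

The same circuits show that the infinite uniform cities mentioned after Theorem 4 have globally dependent supply.

### A.4 Proof of Theorem 4

Let $\mathcal L$ be a sublattice of finite index that preserves both the city and $p$. We first find a cell $g$ and a set $C$ to which Lemma 1 applies. If some price is not live, part (a) applies. So assume that all prices are live.

Being equal or lying on a common circuit is an equivalence relation in a finite matroid [2]. The same holds here, since circuits are finite. By assumption, some class $\mathcal K$ is infinite.

There are finitely many $\mathcal L$-orbits of tasks. So $\mathcal K$ contains two tasks that differ by a nonzero translation $z\in\mathcal L$. The classes $\mathcal K$ and $\mathcal K+z$ then intersect, and are therefore equal.

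Only finitely many fares occur, so we may choose $r\in\mathcal K$ of lowest fare. The task $r+z$ belongs to $\mathcal K$, has the same fare, and lies in another cell. A circuit $C$ through $r$ and $r+z$ is contained in $\mathcal K$. Hence Lemma 1(b) applies to $C$ and $g=g(r)$.

Let $Q$ be a box of side $n$, where $n\mathbb Z^D\subseteq\mathcal L$. For large $n$, it contains $\Omega(n^D)$ pairwise disjoint $\mathcal L$-translates of the finite set of cells meeting $Z(C)$. Apply Lemma 1 to these translates in turn, in the instance restricted to $Q$. No change affects the local data of another translate, so each gains at least the same $\eta$. We obtain prices $p'$ on $Q$ with
$$\mathrm{Rev}_Q(p')\ge\mathrm{Rev}_Q(p)+\Omega(n^D).$$

Extend $p'$ periodically. Revenue is subadditive over disjoint sets of cells, so $\gamma(p)\le\mathrm{Rev}_Q(p)/n^D$. On the other hand, deleting a boundary layer of constant width from each copy of $Q$ leaves sets of tasks with no common workers. By (1),
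$$\gamma(p')\ge\big(\mathrm{Rev}_Q(p')-O(n^{D-1})\big)/n^D.$$
For large $n$, this exceeds $\gamma(p)$. ∎

## B PROOFS FOR PERIOD DOUBLING

### B.1 Proof of Lemma 5

By the greedy algorithm for matroids, $U(A,p)=\int_0^\infty\nu_t\,dt$, where $\nu_t$ is the size of a largest servable set of accepting tasks with price above $t$.

Fix $t$, and let $X_i$ count the accepting tasks of cell $i$ with price above $t$. Private workers may be used first. After that, cell $i$ can use up to $y_i=\min\{2,(X_i-c)^+\}$ shared workers. Call an arc *jammed* if $y=2$ at its ends and $y=1$ at its inner cells. We claim that the shared workers serve $\sum_iy_i$ tasks, minus one for each jammed arc.

Suppose first that some $y_i$ is zero. The maximal runs of nonzero cells use disjoint sets of workers. Consider a run of $n$ cells, of which $j$ have $y=2$. It has demand $n+j$, has $n+1$ workers, and contains $(j-1)^+$ jammed arcs. If $j=0$, all $n$ tasks are served. Otherwise one cell with $y=2$ takes both its workers, and each other cell takes the worker on its far side. Then $n+1$ tasks are served, as claimed.

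If no $y_i$ is zero, exactly $N$ tasks are served. If $j$ cells have $y=2$, the demand is $N+j$ and there are $j$ jammed arcs. For $j=1$, the jammed arc has length $N$. This proves the claim.

Thus $\nu_t$ equals $\sum_i\min(X_i,c+2)$ minus the number of jammed arcs. Arc $I$ is jammed with probability $w_I(p)$ if $t<\min_{i\in I}p_i$, and with probability zero otherwise. Take expectations and integrate over $t$. ∎

### B.2 Basic Estimates

**Binomial terms.** For large $m$, the values of $S$ on $J$ lie in a fixed compact subinterval of $(0,\rho)$. By Hoeffding's inequality and $\beta\ge\min(S,1-S)^m$,
$$\varepsilon:=\max_J\max(\alpha,\beta)=e^{-\Theta(m)},\qquad \beta_*=e^{-\Theta(m)}.$$
On $J$, for $f\in\{\alpha,\beta\}$, we have
$$|f'|=O(mf),\qquad |f''|=O(m^2f),\qquad \beta=O(m\alpha),\qquad \alpha\le m\beta. \tag{4}$$
The first two bounds follow by differentiating each binomial term. The third follows from the ratio of consecutive terms. The fourth holds because the terms decrease beyond the mode.

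By (4), both $\ln\alpha$ and $\ln\beta$ equal $\ln\beta_*+O(m^{2/3})$ on $J$. Hence, for $p\in J^N$ and $s<N$,
$$w_{[0,s]}(p)=\beta_*^{(1+o(1))(s+1)}. \tag{5}$$

We have $h(t)=m\psi(t)-t\,\mathbb E(X-c-2)^+$. The last term and its first two derivatives are $O(m^3\varepsilon)$ on $J$. So $h'(p_*)=o(1)$, and $h''=-(1+o(1))\kappa$ on $J$.

**Location of optima.** Let $s$ divide $N$, and let $p$ have period $s$. The case $s=N$ covers all vectors. Delete the tasks in the residue class of cell $i$ modulo $s$, and restore them at price $p_*$ using only private workers. Per cell, this loses at most $m\psi(p_i)$ and gains $m\psi(p_*)-o(1)$.

So $p$ can be improved unless $\psi(p_i)\ge\psi(p_*)-o(1/m)$. By (A1), a best vector of period $s$ exists, and every such vector satisfies $|p_i-p_*|=o(m^{-1/2})$.

**Concavity.** An arc of length $\ell$ has $w_I\le\varepsilon^\ell$ on $J^N$. By (4), the first and second partial derivatives of $w_I\langle\theta_I,p\rangle$ are $O(mw_I)$ and $O(m^2w_I)$, respectively. Each cell lies on at most $\ell+1$ arcs of length $\ell$, and each such arc has at most $\ell+1$ cells. Summing over $\ell$ gives, for every rule $\theta$ and throughout $J^N$,
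$$\partial_i\mathrm{Rev}_\theta=h'(p_i)+o(1),\qquad \nabla^2\mathrm{Rev}_\theta=-\kappa(\mathrm{Id}+E), \tag{6}$$
where $E$ is symmetric and its absolute row sums are $o(1)$. So $\mathrm{Rev}_\theta$ is strictly concave on $J^N$. Its maximizer is interior, with all coordinates within $o(1/m)$ of $p_*$.

**Arcs at scale $k$.** Call an arc *spanning* if it contains at least two cells of $\Lambda$. Define
$$T(p)=\sum_{I\text{ spanning}}w_I(p)\Big(\langle\theta^k_I,p\rangle-\min_{i\in I\cap\Lambda}p_i\Big).$$
By Lemma 5,
$$\mathrm{Rev}(p)\ge F_k(p)+T(p),\quad\text{with equality if $p$ is $k$-ordered.} \tag{7}$$

Now let $k<K$, so that $n=N/s$ is even. The $n$ arcs $[js,(j+1)s]$ are called *basic*. Every other spanning arc $I$ extends a basic arc $B$ by some length $\xi\ge1$.

Compare the factors of $w_I$ and $w_B$. They agree at the inner cells of $B$. At each end of $B$, their ratio is $O(m)$ by (4). The product $w_I$ has $\xi$ further factors, unless $I$ has length $N$. In that case it has $\xi-1\ge\xi/2$ further factors, because $\xi=N-s\ge2$. Hence $w_I=O(m^2\varepsilon^{\xi/2}w_B)$ on $J^N$. For each $\xi$, only $O(\xi^2)$ such arcs contain a given cell.

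Suppose that $\|p-p^k\|_\infty=O(s\varepsilon^s)$. By (4), every basic arc has $|\ln w_B(p)-\ln W|=O(ms^2\varepsilon^s)$. This is $o(1)$ uniformly in $s$. Therefore
$$w_B(p)=(1+o(1))W\ \text{ for basic }B,\qquad \sum_{\substack{I\ni i\\ I\text{ spanning, not basic}}}w_I(p)=o(W)\ \text{ for every }i. \tag{8}$$
Since $W\le\varepsilon^s$, this applies in particular when $\|p-p^k\|_\infty\le2u$.

### B.3 Proof of Lemma 7

Let $\theta$ agree with $\theta^k$ on the arcs that are not spanning. On a spanning arc $I$, let it select the cheapest cell of $I\cap\Lambda$, with the tie-breaking used to define $\sigma$.

By (7), $\mathrm{Rev}_\theta(p)=\mathrm{Rev}(p)$. Since $\mathrm{Rev}_\theta\le\mathrm{Rev}$ everywhere, $p$ is an interior maximizer of $\mathrm{Rev}_\theta$ on $J^N$. Write $\mathrm{Rev}_\theta=F_k+T_\theta$, where
$$T_\theta(p)=\sum_{I\text{ spanning}}w_I(p)\langle\theta^k_I-\theta_I,p\rangle .$$

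Let $x=p-p^k$. We have $\nabla F_k(p^k)=0$ and $\nabla F_k(p)=-\nabla T_\theta(p)$. Integrating (6) along the segment from $p^k$ to $p$ gives
$$\kappa(\mathrm{Id}+\bar E)\,x=\nabla T_\theta(p), \tag{9}$$
where $\bar E$ has absolute row sums $o(1)$.

Spanning arcs have length at least $s$. So each coordinate of the right side is $O\big(m\sum_{\ell\ge s}(\ell+1)\varepsilon^\ell\big)=O(ms\varepsilon^s)$. Hence $\|x\|_\infty=O(s\varepsilon^s)$, and (8) applies.

On a spanning arc, both $\theta^k_I$ and $\theta_I$ are supported in $\Lambda$, where $p^k$ is constant. Thus
$$\partial_iT_\theta(p)=\sum_{I\ni i}w_I\,(\theta^k_I-\theta_I)_i+\sum_{I\ni i}\partial_iw_I\,\langle\theta^k_I-\theta_I,x\rangle ,$$
where both sums run over spanning arcs.

The first sum vanishes for $i\notin\Lambda$. For $i\in\Lambda$, each of the two basic arcs at $i$ contributes $-w_B/2$ if it selects $i$, and $w_B/2$ otherwise. By (8), the first sum is $(\sigma_i+o(1))W$. The second sum is $O(mW\|x\|_\infty)=o(W)$.

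Substituting into (9) gives $x_i=(\sigma_i+o(1))u$. ∎

### B.4 Proof of Lemma 8

There are equally many peaks and valleys, and at least one of each. Since $|\Lambda|$ is even, the number of slopes is even. Suppose there are at least two slopes. We construct a better price vector.

**Decomposition into local terms.** For $\|y\|_\infty\le2u$, put
$$\Psi(y)=F_k(p^k+y)+T(p^k+y)-F_k(p^k).$$
Expand each summand of $F_k$ to first order at $p^k$. The linear parts sum to zero, because $\nabla F_k(p^k)=0$. Hence
$$\Psi(y)=\sum_i a_i(y_i)+\sum_I b_I(y)+\sum_{I\text{ spanning}}t_I(y),$$
where $a_i$ and $b_I$ are the Taylor remainders of the cell terms and arc terms, and $t_I$ are the summands of $T$. For an arc of length $\ell$, the estimates of Appendix B.2 give
$$a_i(y_i)=-(1+o(1))\frac{\kappa y_i^2}{2},\qquad |b_I(y)|=O\Big(m^2(\ell+1)\varepsilon^\ell\sum_{i\in I}y_i^2\Big),\qquad |t_I(y)|\le4u\,w_I. \tag{10}$$
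For a basic arc $B=[js,(j+1)s]$, estimate (8) gives
$$t_B(y)=\frac W2\,\big|y_{js}-y_{(j+1)s}\big|+o(Wu). \tag{11}$$
Each term depends only on the entries of $y$ on its own cells. Its form is unchanged by a rotation through a multiple of $s$, since $p^k$ and $\theta^k$ are invariant under such rotations.

**The new vector.** By Lemma 7, $x=p-p^k$ satisfies $\|x\|_\infty\le2u$. View $x$ as a cyclic sequence of blocks $(x_{js},\dots,x_{js+s-1})$. Delete two blocks that begin at slopes. Directly after one block that begins at a valley, insert the two blocks
$$(u,0,\dots,0),\qquad(-u,0,\dots,0).$$
The result $y$ again has length $N$, and $\|y\|_\infty\le2u$.

Cut the old ring at both ends of each deleted block and at the insertion point. Cut the new ring at the corresponding junctions and between the inserted blocks. There are $O(1)$ cuts. Apart from the deleted and inserted blocks, the two rings consist of identical pieces, shifted by multiples of $s$. The terms inside these pieces cancel in $\Psi(y)-\Psi(x)$. Three kinds of terms remain.

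1. *Terms inside a deleted or inserted block.* A block contains no spanning arc. By (10), its terms sum to $-(1+o(1))\kappa/2$ times the sum of the squares of its entries. So deleting a block loses nothing, and the two insertions cost $(1+o(1))\kappa u^2=(1+o(1))Wu$ in total.

2. *Terms $b_I$, and non-basic terms $t_I$, that cross a cut.* At most $\ell$ arcs of length $\ell$ cross a given cut. By (10), their terms $b_I$ total $O\big(m^2u^2\sum_{\ell\ge1}\ell^3\varepsilon^\ell\big)=o(u^2)=o(Wu)$. By (8) and (10), the terms $t_I$ also total $o(Wu)$.

3. *Basic terms $t_B$ that cross a cut.* There are $O(1)$ of these. By (11), their net change is $W/2$ times the change in the total variation of the cyclic sequence of leading block entries, plus $o(Wu)$. Deleting slopes does not change this variation. The valley entry is $-u+o(u)$ by Lemma 7, so inserting $u,-u$ after it adds $4u+o(u)$. The gain is $(2+o(1))Wu$.

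Altogether, $\Psi(y)-\Psi(x)\ge(1-o(1))Wu>0$. By (7),
$$\mathrm{Rev}(p^k+y)\ge F_k(p^k)+\Psi(y)>F_k(p^k)+\Psi(x)=\mathrm{Rev}(p),$$
which contradicts optimality. ∎

### B.5 Proof of Theorem 6

(i) Let $p$ be optimal and $k$-ordered, with $k<K$. By Lemma 8, peaks and valleys alternate along $\Lambda$. Rotate by $s=2^k$ if necessary, so that the valleys are the multiples of $2s$. This rotation preserves all levels below $k$ and all relations already proved.

The vector $p^k$ is constant on $\Lambda$. By Lemma 7, every peak therefore exceeds every valley by $(2+o(1))u$. So $p$ is $(k+1)$-ordered. Induction from $k=0$ proves the ordering. By (8), $W_k=(1+o(1))W$, which gives the formula for the gaps. Equation (5) gives the size of $W_k$.

(ii) If $N=2^K$ and $k=K$, then $\Lambda=\{0\}$ and $T=0$. Let $p$ be a $K$-ordered optimum. By (7),
$$F_K(p)=\mathrm{Rev}(p)\ge\mathrm{Rev}(p^K)\ge F_K(p^K).$$
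Hence $p=p^K$. All its rotations are optimal. They are distinct because cell 0 is the unique cheapest cell.

(iii) Let $s=2^k$ and $n=N/s$.

*Upper bound on the loss.* Let $p$ be a $k$-ordered optimum. Every spanning arc contains a cell of $\Lambda$, so Lemma 7 and (8) give $T(p)=O(nWu)$. By (7),
$$\mathrm{Rev}(p)=F_k(p)+T(p)\le F_k(p^k)+O(nWu)\le\mathrm{Rev}(p^k)+O(nWu).$$
Thus $p^k$, which has period $s$, loses $O(W^2/(\kappa s))$ per cell.

*Lower bound on the loss.* Let $p'$ be a best vector of period $s$. Rotate it so that the cells of $\Lambda$ have the lowest price. Let $\theta_I$ be uniform on $I\cap\Lambda$ when this set is nonempty, and let it select a cheapest cell under $p'$ otherwise. Then $\mathrm{Rev}_\theta(p')=\mathrm{Rev}(p')$.

Put $W'=w_{[0,s]}(p')$ and $u'=W'/\kappa$. Let $y$ alternate between $u'$ and $-u'$ along $\Lambda$, and vanish elsewhere. By (4), every basic arc has weight $(1+o(1))W'$ at $p'\pm y$. Each arc contributes a nonnegative amount to $\mathrm{Rev}-\mathrm{Rev}_\theta$. Keeping only the basic arcs gives
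$$\mathrm{Rev}(p'\pm y)\ge\mathrm{Rev}_\theta(p'\pm y)+(1-o(1))\,nW'u'.$$
By (6), the average of the two values $\mathrm{Rev}_\theta(p'\pm y)$ is at least $\mathrm{Rev}(p')-(1+o(1))\,n\kappa u'^2/2$. So one of the two signs gains at least $(1/2-o(1))\,W'^2/(\kappa s)$ per cell.

Finally, (5) applies to both $W$ and $W'$, and $\ln(\kappa s)=o(m(s+1))$. Hence both bounds equal $\beta_*^{(2+o(1))(s+1)}$. ∎

### B.6 Proof of Corollary 9

For each $K\ge2$, take the $K$-ordered optimum on the ring of $2^K$ cells and extend it periodically to $\mathbb Z$. A subsequence converges pointwise to some $p\in J^{\mathbb Z}$.

By Theorem 6(i), the gap at level $k$ has a positive lower bound independent of $K$. So the strict inequalities between levels hold for $p$. By Lemma 7, for $K>k$, cells congruent modulo $2^k$ have prices within $4u=O(\varepsilon^{2^k})$ of each other. This bound also holds for $p$. Hence $p$ is a uniform limit of maps of period $2^k$.

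Now fix an interval $Q$, and let $\hat p$ be optimal on a longer ring. By subadditivity,
$$\mathrm{Rev}(\hat p)\le\mathrm{Rev}_Q(\hat p)+\mathrm{Rev}_{Q^c}(\hat p).$$
Replace the prices on $Q$ by arbitrary prices $p'$. Deleting the end cells of $Q$ separates it from its complement. So, by (1), the new vector earns at least
$$\mathrm{Rev}_Q(p')+\mathrm{Rev}_{Q^c}(\hat p)-2m\psi(p_*).$$
Optimality of $\hat p$ gives $\mathrm{Rev}_Q(\hat p)\ge\mathrm{Rev}_Q(p')-2m\psi(p_*)$. By continuity, the same inequality holds for $p$.

Dividing by $|Q|$ and letting $Q$ grow gives $\gamma(p)\ge\gamma(p')$ for every price map $p'$. By Theorem 4, no periodic map is optimal. ∎
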